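\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title[Optimal barriers and the bankruptcy rate]{When does a harsher bankruptcy rate raise the optimal dividend barriers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the optimal impulse dividend barriers $c_1^*<c_2^*$ for two bankruptcy rates $\omega_1\le\omega_2$, in an Omega model driven by a spectrally negative L\'evy process with a log-convex L\'evy density, or without jumps. Neither barrier falls if $\chi=\omega_2/\omega_1$ is non-decreasing. The upper barrier does not fall under the weaker condition that $\chi(y')\le\chi(y)^2$ for $y'\le y$, and in this class of models the exponent $2$ cannot be increased. The inequality $\omega_1\le\omega_2$ alone orders the barriers for all drifts, discount rates and costs in exactly two cases: Brownian motion, and the Cram\'er--Lundberg process with exponential claims. If the jumps have no exponential moment, penalising sufficiently deep deficits more heavily always lowers the upper barrier, and also the lower barrier when it is positive.
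\end{abstract}

\maketitle

\section{Introduction}
A company that pays a fixed cost for each dividend distributes its surplus in lump sums. Under suitable conditions it is optimal to wait until the surplus reaches a level $c_2^*$ and then reduce it to a level $c_1^*$. This was shown by Jeanblanc-Picqu\'e and Shiryaev \cite{JS} for Brownian motion, and by Loeffen \cite{Loe} for spectrally negative L\'evy processes (SNLPs).

In the Omega model of Albrecher, Gerber and Shiu \cite{AGS}, a company with surplus $x<0$ keeps trading and goes bankrupt at rate $\omega(x)$. Li and Palmowski \cite{LP} developed the corresponding fluctuation theory for SNLPs. For log-convex L\'evy tails, Renaud \cite{Ren19,Ren23} solved the dividend problem with a constant (Parisian) rate. Mata and Renaud \cite{MR} treated non-increasing rates without transaction costs, and Mata \cite{Mata} treated them with costs. Voluntary liquidation is added in \cite{XLXP}. Less is known about how the solution depends on $\omega$. This is examined numerically in \cite{MR}. For a single distress threshold combined with classical ruin, Bodnariu, Engler and Rodosthenous \cite{BER} find that greater exposure to distress can postpone dividends. We know of no comparison theorem for general rates.

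We ask whether a harsher bankruptcy rate raises the barriers of \cite{Mata}. Intuitively, two effects compete: reserves become more useful as protection, but the business they protect is worth less. For log-convex L\'evy densities, we show that the answer depends on where the rate is increased. Suppose that the rate at level $y$ is multiplied by $\chi(y)\ge1$. If the factor at every deeper level is at most $\chi(y)$, neither barrier falls. If it is at most $\chi(y)^2$, the upper barrier does not fall. With any larger exponent, both barriers can fall; our example of this has negative mean. The exponent $2$ comes from a square-root inequality for survival probabilities, Proposition~\ref{prop:sqrt}. We also show that the pointwise order of the rates is sufficient for all parameters only in the Brownian and exponential Cram\'er--Lundberg models, and that for heavy-tailed jumps it fails for every choice of the parameters.

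Section~\ref{sec:pre} describes the model. Section~\ref{sec:scale} collects facts on scale functions and proves the square-root inequality. Section~\ref{sec:bar} expresses the optimal barriers in a form suited to comparison. Sections~\ref{sec:up} and~\ref{sec:down} contain the two main theorems, and Section~\ref{sec:ex} shows that the exponent $2$ is sharp.

\section{Preliminaries}\label{sec:pre}
\subsection{L\'evy processes}
Let $X$ be an SNLP whose paths are not monotone, with Laplace exponent
\[
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty\big(e^{-\theta z}-1+\theta z\ind_{(0,1]}(z)\big)\nu(\mathrm dz).
\]
We write $\Phi$ for the right inverse of $\psi$, $\p_x$ for the law of $X$ started at $x$, and $\tau_b^+$ for the first passage time above $b$. Throughout, we use the condition of Kyprianou, Rivero and Song \cite{KRS}, which covers all completely monotone densities.

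\begin{assumption}\label{ass}
Either $\nu=0$, or $\nu$ has a positive log-convex density $\pi$ on $(0,\infty)$.
\end{assumption}

Positive mixtures of log-convex functions are log-convex. In particular, the tail of $\nu$ is log-convex, as required in \cite{Mata}. If $\nu\ne0$, then $-\pi'/\pi$ decreases to the finite limit
\[
\alpha=\sup\Big\{\varepsilon\ge0:\int_1^\infty e^{\varepsilon z}\pi(z)\dd z<\infty\Big\}.
\]

\subsection{Optimisation problem}
A \emph{bankruptcy rate} is a non-increasing, piecewise continuous function $\omega$ that vanishes on $[0,\infty)$ and equals a constant $\phi>0$ on $(-\infty,a)$ for some $a\le0$. If $U$ is the surplus net of dividends, bankruptcy occurs when $\int_0^t\omega(U_v)\dd v$ exceeds an independent unit exponential variable. Each dividend costs $\beta>0$ and must leave a non-negative surplus. The aim is to maximise the expected dividends net of costs until bankruptcy, discounted at rate $q>0$. The $(c_1,c_2)$ strategy reduces the surplus to $c_1$ whenever it passes $c_2$.

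\subsection{Ordering bankruptcy rates}
\begin{definition}
Let $k\ge1$. For bankruptcy rates $\omega_1,\omega_2$, put $\chi=\omega_2/\omega_1$ on the half-line $\{\omega_1>0\}$. We write $\omega_1\preceq_k\omega_2$ if
\[
1\le\chi(y')\le\chi(y)^k\qquad\text{whenever }y'\le y\text{ and }\omega_1(y)>0.
\]
\end{definition}

Each of these relations implies $\omega_1\le\omega_2$, and they become weaker as $k$ grows. For example, $\omega\preceq_1t\omega$ for $t\ge1$, and $\omega_1\preceq_2\omega_2$ whenever $t\omega_1\le\omega_2\le t^2\omega_1$ for some $t\ge1$.

\section{Scale functions}\label{sec:scale}
For $p>0$, the scale function $W_p$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi(\theta)-p)$. We use the following standard facts \cite{KKR,Kyp}. The function $e^{-\Phi(p)x}W_p(x)$ increases to $\Phi'(p)$. It is the $0$-scale function of the process with exponent $\psi(\cdot+\Phi(p))-p$, whose L\'evy measure is $e^{-\Phi(p)z}\nu(\mathrm dz)$. Moreover,
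\begin{equation}\label{eq:res}
\int_0^\infty e^{-pt}\p_x(X_t\in\mathrm dy)\dd t=g_p(x-y)\dd y,\qquad g_p(x):=\Phi'(p)e^{\Phi(p)x}-W_p(x).
\end{equation}
Put $u_p=W_p'-\Phi(p)W_p$. The monotonicity and convexity of $u_p$ go back to \cite{KRS}.

\begin{lemma}\label{lem:W}
On $(0,\infty)$, the functions $W_p'$, $u_p$ and $g_p$ are positive and log-convex. The last two decrease to $0$, and $u_p$ is strictly convex.
\end{lemma}
\begin{proof}
By \cite[Theorem 1.2]{LR}, if the L\'evy tail is log-convex, then every scale function, including the $0$-scale function, has a log-convex derivative. Applied to $X$, this gives the claim for $W_p'$. Applied to the process with log-convex density $e^{-\Phi(p)z}\pi(z)$, it shows that $e^{-\Phi(p)x}u_p(x)$ is log-convex. Hence so are $u_p$ and
\[
g_p(x)=\int_0^\infty e^{-\Phi(p)z}u_p(x+z)\dd z.
\]
By \eqref{eq:res}, both are integrable at infinity, so they decrease strictly to $0$. A strictly decreasing log-convex function is strictly convex.
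\end{proof}

From now on $W=W_q$, $u=u_q$, $r=\Phi(q)$ and $\mu=\psi'(r)$. Let $\tilde\p_x$ be the law of the process with exponent $\tilde\psi=\psi(\cdot+r)-q$. It has mean $\mu>0$, L\'evy measure $\tilde\nu(\mathrm dz)=e^{-rz}\nu(\mathrm dz)$ and $0$-scale function $\tilde W(x)=e^{-rx}W(x)$.

\subsection{Omega scale functions}
For a bankruptcy rate $\omega$, define
\[
h(x)=h_\omega(x)=\tilde\e_x\Big[e^{-\int_0^\infty\omega(X_v)\dd v}\Big],\qquad H(x)=e^{rx}h(x).
\]
The strong Markov property and the Esscher change of measure give, for $x\le b$,
\begin{equation}\label{eq:exit}
\frac{h(x)}{h(b)}=\tilde\e_x\Big[e^{-\int_0^{\tau_b^+}\omega(X_v)\dd v}\Big],\qquad
\frac{H(x)}{H(b)}=\e_x\Big[e^{-\int_0^{\tau_b^+}(q+\omega(X_v))\dd v}\Big].
\end{equation}
By \cite[Theorem 2.5]{LP}, $H$ is therefore a positive multiple of the Omega scale function $\mathcal H^{\omega_q}$ used in \cite{Mata}. Thus, with $\vartheta=\Phi(q+\phi)$ and some $C>0$,
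\begin{equation}\label{eq:def}
H(x)=Ce^{\vartheta x}+\int_a^xW_{q+\phi}(x-y)(\omega(y)-\phi)H(y)\dd y,
\end{equation}
where the integral is zero for $x\le a$. By \cite[Lemma 2.2 and equation (2)]{MR}, we also have
\begin{equation}\label{eq:rep}
H(x)=\int_{-\infty}^xW_p(x-y)(q+\omega(y)-p)H(y)\dd y,\qquad x\in\mathbb R,\quad 0<p<q+\phi.
\end{equation}
Taking $p=q$, and then letting $x\to\infty$, we obtain
\begin{equation}\label{eq:h}
h(x)=\int_{-\infty}^0\tilde W(x-y)\omega(y)h(y)\dd y,\qquad \int_{-\infty}^0\omega(y)h(y)\dd y=\mu.
\end{equation}
In particular,
\begin{equation}\label{eq:H'}
H'(x)=\int_{-\infty}^0W'(x-y)\omega(y)H(y)\dd y,\qquad x>0.
\end{equation}
So $H'$ is log-convex on $(0,\infty)$, has a finite limit $H'(0):=H'(0+)$, and satisfies $H'\ge rH\to\infty$. It is constant on no interval, because $H'-rH$ is strictly convex by Lemma~\ref{lem:W}. Hence $H'$ has a unique minimiser $a^*\ge0$. For the same reason, so does $W'$.

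The next lemma describes the distribution function $F(y)=\mu^{-1}\int_{-\infty}^y\omega(z)h(z)\dd z$. For $y\le0$, put
\[
\omega^y(x)=\omega(x+y)\ind_{(-\infty,0)}(x),\qquad S(y)=h_{\omega^y}(0).
\]

\begin{lemma}\label{lem:F}
For $y\le0$ we have $F(y)=\exp\big(-\mu^{-1}\int_y^0\omega(z)S(z)\dd z\big)$.
\end{lemma}
\begin{proof}
By \eqref{eq:exit}, $h_{\omega^y}(x)=S(y)h(x+y)/h(y)$ for $x\le0$. The second identity in \eqref{eq:h}, applied to $\omega^y$, then reads $S(y)F(y)=h(y)$. Thus $F'=\omega SF/\mu$ almost everywhere, and $F(0)=1$.
\end{proof}

\subsection{A square-root inequality}
For $\omega=\ind_{(-\infty,0)}$, the following result can be read off the explicit occupation time formula of Landriault, Renaud and Zhou \cite{LRZ}. We prove it for every bankruptcy rate. The proof uses the monotonicity of $\omega$, but not the log-convexity of $\pi$.

\begin{proposition}\label{prop:sqrt}
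The function $t\mapsto\sqrt t\,h_{t\omega}(0)$ is non-decreasing on $(0,\infty)$.
\end{proposition}
\begin{proof}
Write $h_t=h_{t\omega}$ and $I_v=\int_0^v\omega(X_w)\dd w$. By \eqref{eq:exit},
\begin{equation}\label{eq:mon}
t\mapsto h_t(x)/h_t(0)\quad\text{is non-increasing for each }x\le0.
\end{equation}

\emph{Step 1.} We show that, for each $z>0$,
\[
Q_t(z):=\frac{h_t(0)-h_t(-z)}{t\,h_t(0)^2}
\]
is non-increasing in $t$. Let $D(x)=\omega(x-z)-\omega(x)$. This function is non-negative and vanishes for $x\ge z$. Multiply the identity
\[
1-e^{-t\int_0^\infty D(X_w)\dd w}=\int_0^\infty tD(X_v)\,e^{-t\int_v^\infty D(X_w)\dd w}\dd v
\]
by $e^{-tI_\infty}$, take expectations, and use the Markov property at time $v$. This gives
\begin{equation}\label{eq:shift}
h_t(0)-h_t(-z)=t\,\tilde\e_0\int_0^\infty e^{-tI_v}D(X_v)h_t(X_v-z)\dd v.
\end{equation}

Let $L$ be the local time at $0$ under $\tilde\p_0$, let $\mathbf n$ be the measure of the excursions away from $0$, and let $T$ be the excursion length. In the bounded variation case, $L$ counts the visits to $0$, including the initial one, and $\mathbf n$ is the law of the first excursion. Put $\ell(t)=\tilde\e_0\int_{[0,\infty)}e^{-tI_v}\dd L_v$.

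Since $X$ drifts to $+\infty$, exactly one excursion is infinite. Since $X$ has no upward jumps, that excursion never enters $(-\infty,0)$, so it adds nothing to $I_\infty$. The compensation formula \cite[Chapter IV]{Ber} therefore gives $h_t(0)=\ell(t)\mathbf n(T=\infty)$. The zero set of $X$ is Lebesgue null, so the same formula applies to \eqref{eq:shift} and produces the same factor $\ell(t)$. Dividing, we find
\[
Q_t(z)=\frac1{\mathbf n(T=\infty)}\,\mathbf n\Big[\int_0^Te^{-tI_v}D(X_v)\frac{h_t(X_v-z)}{h_t(0)}\dd v\Big].
\]
Only times with $X_v-z<0$ contribute, so the claim follows from \eqref{eq:mon}.

\emph{Step 2.} Let $N(z)=\tilde\nu(z,\infty)$. Then $\tilde\psi(\theta)/\theta=\mu+\frac12\sigma^2\theta+\int_0^\infty(1-e^{-\theta z})N(z)\dd z$. Comparing Laplace transforms, we get
\[
1=\mu\tilde W(x)+\tfrac12\sigma^2\tilde W'(x)+\int_0^\infty\big(\tilde W(x)-\tilde W(x-z)\big)N(z)\dd z\quad\text{for a.e. }x>0.
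\]
Set $x=-y$ and integrate against $t\omega(y)h_t(y)\dd y$. By \eqref{eq:h},
\[
\mu=\mu h_t(0)+\tfrac12\sigma^2h_t'(0)+\int_0^\infty\big(h_t(0)-h_t(-z)\big)N(z)\dd z.
\]
The derivative term is absent if $\sigma=0$. If $\sigma>0$, then $\tilde W$ is Lipschitz on $\mathbb R$, so $h_t$ is continuously differentiable. Divide by $t\,h_t(0)^2$ and use \eqref{eq:h} once more:
\[
\frac{\mu}{t\,h_t(0)^2}=\int_{-\infty}^0\omega(y)\frac{h_t(y)}{h_t(0)}\dd y+\frac{\sigma^2}2\lim_{z\downarrow0}\frac{Q_t(z)}z+\int_0^\infty Q_t(z)N(z)\dd z.
\]
By \eqref{eq:mon} and Step 1, each term on the right is non-increasing in $t$.
\end{proof}

\section{Double barrier strategies}\label{sec:bar}
By \cite[Theorems 5.1 and 6.1]{Mata}, the $(c_1^*,c_2^*)$ strategy is optimal, where $(c_1^*,c_2^*)$ is the unique minimiser of
\[
\frac{H(c_2)-H(c_1)}{c_2-c_1-\beta},\qquad c_1\ge0,\quad c_2>c_1+\beta.
\]
Moreover, $c_1^*>0$ exactly when $\beta$ is below a critical cost $\beta_{\max}$, which we take to be $0$ if $a^*=0$. Without transaction costs, the optimal barrier is $a^*$ \cite[Theorem 3.1]{MR}.

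For $c\ge0$, define
\[
\underline B(c)=\int_c^\infty\Big(1-\frac{H'(x)}{H'(c)}\Big)^+\dd x,\qquad
\overline B(c)=\int_0^c\Big(1-\frac{H'(x)}{H'(c)}\Big)^+\dd x.
\]
Both functions are continuous. The first is strictly decreasing on $[0,a^*]$ and vanishes afterwards. The second vanishes on $[0,a^*]$ and then increases strictly to infinity.

\begin{lemma}\label{lem:B}
We have $\overline B(c_2^*)=\beta$ and $\beta_{\max}=\underline B(0)$. If $\beta<\beta_{\max}$, then $\underline B(c_1^*)=\beta$ and $H'(c_1^*)=H'(c_2^*)$. Both barriers tend to $a^*$ as $\beta\downarrow0$.
\end{lemma}
\begin{proof}
Let $\eta>H'(a^*)$ be the solution of $\int_0^\infty(1-H'/\eta)^+\dd x=\beta$. For $0\le c_1<c_2$ we have $\int_{c_1}^{c_2}(1-H'/\eta)\dd x\le\beta$, that is,
\[
H(c_2)-H(c_1)\ge\eta(c_2-c_1-\beta).
\]
Equality holds exactly when $[c_1,c_2]=\{x\ge0:H'(x)\le\eta\}$. This interval is therefore $[c_1^*,c_2^*]$, and all the assertions follow.
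\end{proof}

We attach the index $i$ to the functions associated with a rate $\omega_i$, and write $c_1^*(\omega_i)$, $c_2^*(\omega_i)$ for its barriers.

\begin{lemma}\label{lem:comp}
Let $\omega_1,\omega_2$ be bankruptcy rates and let $\beta>0$.
\begin{enumerate}
\item If $H_2'/H_1'$ is non-increasing on $(0,\infty)$, then each of $c_1^*$, $c_2^*$, $a^*$ and $\beta_{\max}$ is at least as large for $\omega_2$ as for $\omega_1$.
\item If $\omega_1S_1\le\omega_2S_2$ on $(-\infty,0)$, then the same holds for $c_2^*$ and $a^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (1) we have $\underline B_2\ge\underline B_1$ and $\overline B_2\le\overline B_1$, and Lemma~\ref{lem:B} applies.

In case (2), Lemma~\ref{lem:F} gives $F_2\le F_1$. By \eqref{eq:H'}, $H_i'(x)=\mu\int e^{ry}W'(x-y)\dd F_i(y)$. For fixed $x>0$, the integrand is bounded on $(-\infty,0]$, and its derivative in $y$ is $-e^{ry}u'(x-y)$ almost everywhere. Integration by parts yields
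\[
H_2'(x)-H_1'(x)=\mu\int_{-\infty}^0\big(F_1(y)-F_2(y)\big)e^{ry}\big(-u'(x-y)\big)\dd y.
\]
By Lemma~\ref{lem:W}, this is non-negative and non-increasing in $x$. Hence, for $0<x<c$,
\[
\frac{(H_2'(c)-H_2'(x))^+}{H_2'(c)}\le\frac{(H_1'(c)-H_1'(x))^+}{H_1'(c)}.
\]
So $\overline B_2\le\overline B_1$, and Lemma~\ref{lem:B} applies again.
\end{proof}

\section{Bankruptcy rates that raise the barriers}\label{sec:up}
We can now prove the first main result.

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass} hold, and let $q,\beta>0$.
\begin{enumerate}
\item If $\omega_1\preceq_1\omega_2$, then
\[
c_1^*(\omega_1)\le c_1^*(\omega_2),\qquad c_2^*(\omega_1)\le c_2^*(\omega_2),\qquad\beta_{\max}(\omega_1)\le\beta_{\max}(\omega_2).
\]
\item If $\omega_1\preceq_2\omega_2$, then $c_2^*(\omega_1)\le c_2^*(\omega_2)$ and $a^*(\omega_1)\le a^*(\omega_2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
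(1) We use the composition formula of total positivity \cite{Kar}. By \eqref{eq:exit}, $H_2/H_1$ is non-decreasing. Since $\chi$ is also non-decreasing, the functions $m_i=\omega_iH_i$ satisfy
\[
M(y',y):=m_1(y')m_2(y)-m_2(y')m_1(y)\ge0,\qquad y'<y.
\]
For $0<x<x'$, equation \eqref{eq:H'} shows that $H_2'(x)H_1'(x')-H_2'(x')H_1'(x)$ equals
\[
\iint_{y'<y<0}\big[W'(x-y)W'(x'-y')-W'(x'-y)W'(x-y')\big]M(y',y)\dd y'\dd y.
\]
The bracket is non-negative because $W'$ is log-convex. So $H_2'/H_1'$ is non-increasing, and Lemma~\ref{lem:comp}(1) applies.

(2) Fix $y$ with $\omega_1(y)>0$, and put $t=\chi(y)^2\ge1$. By hypothesis $\omega_2^y\le t\omega_1^y$. Proposition~\ref{prop:sqrt} gives
\[
S_2(y)\ge h_{t\omega_1^y}(0)\ge t^{-1/2}h_{\omega_1^y}(0)=S_1(y)/\chi(y).
\]
Thus $\omega_2(y)S_2(y)\ge\omega_1(y)S_1(y)$. This inequality is trivial where $\omega_1(y)=0$, so Lemma~\ref{lem:comp}(2) applies.
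\end{proof}

As a consequence, the upper barrier lies between two Parisian barriers, which can be computed without solving an integral equation.

\begin{corollary}
Let $c_2^{\mathrm P}(\lambda)$ be the upper barrier for the rate $\lambda\ind_{(-\infty,0)}$. Under Assumption~\ref{ass}, if $\omega(0-)>0$ and $\phi=\sup\omega$, then
\[
c_2^{\mathrm P}\big(\omega(0-)^2/\phi\big)\le c_2^*(\omega)\le c_2^{\mathrm P}(\phi).
\]
\end{corollary}
\begin{proof}
Put $t=\phi/\omega(0-)$ and $\omega_1=t^{-2}\phi\ind_{(-\infty,0)}$. Then $t\omega_1\le\omega\le t^2\omega_1$, which gives the lower bound. Next, $\lambda\mapsto\lambda h_{\lambda\ind_{(-\infty,0)}}(0)$ is increasing by Proposition~\ref{prop:sqrt}. Since $\omega^y\ge\omega(y)\ind_{(-\infty,0)}$, it follows that $\omega(y)S(y)\le\phi h_{\phi\ind_{(-\infty,0)}}(0)$ for $y<0$. Lemma~\ref{lem:comp}(2) gives the upper bound.
\end{proof}

\section{Bankruptcy rates that lower the barriers}\label{sec:down}
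We now turn to the pointwise order. Fix $\delta>0$. For a bankruptcy rate $\omega$ and $d>|a|$, put
\[
\omega_{[d]}=\omega+\delta\ind_{(-\infty,-d)}.
\]
This is a bankruptcy rate, and $\omega_{[d]}\ge\omega$.

\begin{theorem}\label{thm:down}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item Suppose that $\nu=0$, or that $\sigma=0$ and $\pi$ is an exponential function. Then the conclusions of Theorem~\ref{thm:up}(1) hold whenever $\omega_1\le\omega_2$.
\item For every other pair $(\sigma,\nu)$, there are $\gamma$, $q$, $\beta$ and a Parisian rate $\omega=\phi\ind_{(-\infty,0)}$ such that $c_i^*(\omega_{[d]})<c_i^*(\omega)$ for $i=1,2$ and all large $d$.
\item Suppose that $\nu\ne0$ and $\alpha=0$. Then, for every $\gamma$, $\sigma$, $q$, $\beta$ and $\omega$, we have $c_2^*(\omega_{[d]})<c_2^*(\omega)$ for all large $d$. If $c_1^*(\omega)>0$, then also $c_1^*(\omega_{[d]})<c_1^*(\omega)$ for all large $d$.
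\end{enumerate}
\end{theorem}

The proof rests on three lemmas, in which $\nu\neq0$. Put $p=q+\phi$, so that $\vartheta=\Phi(p)$. By Lemma~\ref{lem:W}, $-g_p'/g_p$ decreases to a limit $s\ge0$, and $g_p(x)=O(e^{-sx})$ as $x\to\infty$. If $0<\varepsilon<s$, then \eqref{eq:res} shows that $\e_0[e^{-\varepsilon X_t}]<\infty$ for some $t>0$. This forces $\varepsilon\le\alpha$ \cite[Theorem 3.6]{Kyp}. Hence
\begin{equation}\label{eq:s}
0\le s\le\alpha.
\end{equation}

For $f\in C^1[a,\infty)$, let $\cV f$ be the continuous solution of the Volterra equation
\[
\cV f(x)=f(x)+\int_a^xW_p(x-y)(\omega(y)-\phi)\cV f(y)\dd y,\qquad x\ge a.
\]
Gronwall's lemma and the local integrability of $W_p'$ show that $\cV f\in C^1(0,\infty)$, and that for every $b>0$,
\begin{equation}\label{eq:V}
\sup_{(0,b]}|(\cV f)'|\le C_b\|f\|_{C^1[a,b]}.
\end{equation}
The barriers do not depend on the normalisation of $H$. In the three lemmas and in the proof of part (2), we therefore take $H=\cV[e^{\vartheta\,\cdot}]$, as \eqref{eq:def} allows. We also put
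\[
G=\cV[e^{-s\,\cdot}],\qquad j=G'/H'.
\]

\begin{lemma}\label{lem:deep}
Let $c_1,c_2$ be the optimal barriers for $\omega$, and suppose that $j$ is strictly decreasing on $(c_1,c_2]$. Then, for all large $d$, we have $c_2^*(\omega_{[d]})<c_2$. If $c_1>0$, then also $c_1^*(\omega_{[d]})<c_1$.
\end{lemma}
\begin{proof}
Let $H_d$ be the Omega scale function of $\omega_{[d]}$. On $(-\infty,-d]$ it is a multiple of $e^{\vartheta_\delta x}$, where $\vartheta_\delta=\Phi(p+\delta)>\vartheta$. Apply \eqref{eq:rep} to $\omega_{[d]}$ with $p=q+\phi$. On $[a,\infty)$, it shows that $H_d$ is a positive multiple of the image under $\cV$ of
\[
\int_0^\infty e^{-\vartheta_\delta z}W_p(x+d+z)\dd z=\frac{\Phi'(p)e^{\vartheta(x+d)}}{\vartheta_\delta-\vartheta}-\hat g(x+d),
\]
where $\hat g(x)=\int_0^\infty e^{-\vartheta_\delta z}g_p(x+z)\dd z$. After rescaling, we thus have
\[
H_d=H-\varepsilon_d\cV f_d,\qquad f_d(x)=\hat g(x+d)/\hat g(d),\qquad 0<\varepsilon_d\to0.
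\]
Since $-\hat g'/\hat g\to s$ at infinity, $f_d\to e^{-s\,\cdot}$ in $C^1[a,c_2]$. By \eqref{eq:V}, uniformly in $x,c\in(0,c_2]$,
\begin{equation}\label{eq:exp}
\frac{H_d'(x)}{H_d'(c)}=\frac{H'(x)}{H'(c)}\Big(1+\varepsilon_d\big(j(c)-j(x)\big)+o(\varepsilon_d)\Big).
\end{equation}
Taking $c=c_2$, we obtain
\[
\overline B_d(c_2)\ge\int_{c_1}^{c_2}\Big(1-\frac{H_d'(x)}{H_d'(c_2)}\Big)\dd x
=\beta+\varepsilon_d\int_{c_1}^{c_2}\frac{H'(x)}{H'(c_2)}\big(j(x)-j(c_2)\big)\dd x+o(\varepsilon_d).
\]
This exceeds $\beta$ for large $d$, which proves the first claim.

If $c_1>0$, then $H'(c_1)=H'(c_2)$, so \eqref{eq:exp} gives $H_d'(c_2)>H_d'(c_1)$ for large $d$. By convexity of $H_d'$, the integrand defining $\underline B_d(c_1)$ then vanishes beyond $c_2$. On $(c_1,c_2)$ we have $H'<H'(c_1)$, so dominated convergence gives
\[
\frac{\underline B_d(c_1)-\beta}{\varepsilon_d}\longrightarrow-\int_{c_1}^{c_2}\frac{H'(x)}{H'(c_1)}\big(j(c_1)-j(x)\big)\dd x<0.
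\]
The second claim follows from Lemma~\ref{lem:B}.
\end{proof}

\begin{lemma}\label{lem:heavy}
If $\alpha=0$, then $j$ is strictly decreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eq:s}, $G=\cV1$. Consider the value of an annuity paid until bankruptcy,
\[
A(x)=\e_x\int_0^\infty e^{-qt-\int_0^t\omega(X_v)\dd v}\dd t.
\]
The resolvent equation reads $A(x)=1/p+\int_a^\infty g_p(x-y)(\phi-\omega(y))A(y)\dd y$. Inserting the definition of $g_p$, we get $A=\cV[1/p+Ce^{\vartheta\,\cdot}]=G/p+CH$ for a constant $C$. It therefore suffices to show that $A'/H'$ is strictly decreasing.

Let $A_{c,b}$ be the value of the same annuity under the $(c,b)$ strategy, where $0\le c<b$. By the strong Markov property at $\tau_b^+$ and \eqref{eq:exit}, $A_{c,b}-A$ is a multiple of $H$ on $(-\infty,b]$. Since $A_{c,b}(b)=A_{c,b}(c)$,
\[
A_{c,b}(0)=A(0)-H(0)\frac{A(b)-A(c)}{H(b)-H(c)}.
\]
The controlled process stays within $b-c$ of $U^b_t=X_t-(\sup_{v\le t}X_v-b)^+$, which spends zero time at the discontinuities of $\omega$. Letting $c\uparrow b$, we obtain
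\begin{equation}\label{eq:ann}
A(0)-H(0)\frac{A'(b)}{H'(b)}=\e_0\int_0^\infty e^{-qt-\int_0^t\omega(U^b_v)\dd v}\dd t.
\end{equation}
If $b<b'$, then $U^b\le U^{b'}$, and $U^{b'}=U^b+b'-b$ after $\tau_{b'}^+$. The set $\{y:\omega(y)>\omega(y+b'-b)\}$ contains an open subinterval of $(-\infty,0)$. With positive probability, $\tau_{b'}^+$ is finite and $U^b$ afterwards spends positive time in that interval. So the right side of \eqref{eq:ann} is strictly increasing in $b$.
\end{proof}

\begin{lemma}\label{lem:choice}
Suppose that $(\sigma,\nu)$ is not covered by Theorem~\ref{thm:down}(1). Then there are $\gamma$, $q$ and $b,\kappa>0$ such that the minimiser of $W'$ lies in $(0,b)$ and $W'-\alpha W\ge\kappa$ on $(0,b]$.
\end{lemma}
\begin{proof}
We use the values of $W$ and $W'$ at $0$ from \cite{KKR}. If $\sigma=0$ and $\lambda=\nu(0,\infty)<\infty$, let $c=\gamma+\int_0^1z\pi(z)\dd z$ be the premium rate. Then $W(0)=1/c$ and $cW'=(\lambda+q)W-\pi*W$, so
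\begin{equation}\label{eq:CL}
\frac{W'(0+)}{W(0)}=\frac{\lambda+q}c,\qquad W''(0+)=\frac{(\lambda+q)^2-c\,\pi(0+)}{c^3}.
\end{equation}

\emph{Case 1: $\sigma>0$ or $\pi(0+)=\infty$.} Take any $\gamma>0$, and take $q$ so large that $r\ge\alpha$. Then $W'-\alpha W\ge u\ge u(b)>0$ on $(0,b]$, for every $b$. It remains to check that the minimiser of $W'$ is positive.

If $\sigma=0$ and $\nu$ is infinite, then $W'(0+)=\infty$. If $\sigma=0$ and $\nu$ is finite, then $W''(0+)=-\infty$ by \eqref{eq:CL}. If $\sigma>0$, then $W(0)=0$ and $W'(0+)=2/\sigma^2$. A minimum at $0$ would give $\theta^2/(\psi(\theta)-q)\ge2/\sigma^2$ for all $\theta>r$. This is impossible, because $\psi(\theta)-\frac12\sigma^2\theta^2\to\infty$.

\emph{Case 2: $\sigma=0$ and $\pi(0+)<\infty$.} Integrating $-\pi'\ge\alpha\pi$ gives $\pi(0+)\ge\alpha\lambda$. The inequality is strict, since $\pi$ is not exponential. Choose $q>0$ with $\pi(0+)>\alpha(\lambda+q)$, and put $c_0=(\lambda+q)^2/\pi(0+)$.

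For $c=c_0$, \eqref{eq:CL} gives $W''(0+)=0$, so $W'$ is strictly increasing. It also gives $W'(0+)>\alpha W(0)$. Hence, for some small $b>0$,
\[
W'(b)>\alpha W(b),\qquad W'(b)>W'(b/2).
\]
By the equation for $W$ above, $W$ and $W'$ depend continuously on $c$. Both inequalities therefore persist for $c$ slightly above $c_0$, where $W''(0+)<0$. For such $c$, the minimiser of $W'$ lies in $(0,b)$. Finally, $W'/W=r+u/W$ is decreasing, so we may take $\kappa=W(0)(W'(b)/W(b)-\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}]
(1) In these models $W(x)=\mu^{-1}e^{rx}-Ce^{-\rho x}$ for $x\ge0$, with $C,\rho>0$. By \eqref{eq:h},
\[
H(x)=e^{rx}h(x)=e^{rx}-(1-h(0))e^{-\rho x},\qquad x\ge0.
\]
If $\omega_1\le\omega_2$, then $h_2(0)\le h_1(0)$, so $H_2'/H_1'$ is non-increasing. Lemma~\ref{lem:comp}(1) applies.

(2) Take $\gamma,q,b,\kappa$ from Lemma~\ref{lem:choice}, and let $\omega=\phi\ind_{(-\infty,0)}$. By \eqref{eq:H'}, $H'(x)$ is proportional to $\int_0^\infty e^{-z}W'(x+z/\vartheta)\dd z$, which tends to $W'(x)$ as $\phi\to\infty$. By convexity, we can fix $\phi>\alpha^2/\kappa$ such that $a^*\in(0,b)$.

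Here $a=0$, and Laplace transforms show that $\cV f(x)=f(x)-\phi\int_0^xW(x-y)f(y)\dd y$. Hence $G\le1$, $G'=-sG-\phi W$ and $H'=\vartheta H-\phi W$ on $(0,\infty)$. In particular $j$ is continuously differentiable there. By \eqref{eq:s}, on $(0,b]$,
\[
G''=s^2G-\phi(W'-sW)\le\alpha^2-\phi\kappa<0.
\]
Since $H''(a^*)=0$, we get $j'(a^*)<0$. For small $\beta$, both barriers are positive and lie in a neighbourhood of $a^*$ on which $j'<0$. Lemma~\ref{lem:deep} completes the proof.

(3) Combine Lemmas~\ref{lem:deep} and~\ref{lem:heavy}.
\end{proof}

\section{A jump-diffusion example}\label{sec:ex}
We finish by showing that the exponent in Theorem~\ref{thm:up}(2) is the best possible. The example is a Brownian motion with drift and exponential jumps, the type of process used for the computations in \cite{Mata}.

\begin{proposition}\label{prop:sharp}
For every $k>2$, there are such a process, a discount rate $q$ and bankruptcy rates $\omega_1\preceq_k\omega_2$ for which, for all small $\beta>0$,
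\[
0=c_1^*(\omega_2)<c_2^*(\omega_2)<c_1^*(\omega_1)<c_2^*(\omega_1).
\]
\end{proposition}
\begin{proof}
Take $q=2$ and
\[
\psi_n(\theta)=-\theta+\frac{\theta^2}2+\frac{n\theta^2}{2(n+\theta)},
\]
so that $\sigma=1$ and $\pi(z)=\frac12n^3e^{-nz}$. As $n\to\infty$, $\psi_n(\theta)-q\to(\theta-2)(\theta+1)$. The equation $\psi_n=q$ is equivalent to
\[
\tfrac12\theta^3+(n-1)\theta^2-(n+2)\theta-2n=0.
\]
Its roots satisfy $\theta_1\to2$, $\theta_2\to-1$ and $\theta_3\sim-2n$. At these roots, $\psi_n'(\theta_1)\to3$, $\psi_n'(\theta_2)\to-3$ and $\psi_n'(\theta_3)\sim-2n$. Since $W(z)=\sum_ie^{\theta_iz}/\psi_n'(\theta_i)$,
\begin{equation}\label{eq:Wn}
W''(z)=\big(\tfrac43+o(1)\big)e^{\theta_1z}-\big(\tfrac13+o(1)\big)e^{\theta_2z}-(1+o(1))|\theta_3|e^{\theta_3z},
\end{equation}
where the $o(1)$ terms do not depend on $z$.

Fix $0<\phi_0\le\phi$, put $\varepsilon_n=n^{-1/2}$, and consider the rate
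\[
\omega=\phi\ind_{(-\infty,-\varepsilon_n)}+\phi_0\ind_{[-\varepsilon_n,0)}.
\]
The positive root $\vartheta_n$ of $\psi_n=q+\phi$ converges to the root $\vartheta>2$ of $(\vartheta-2)(\vartheta+1)=\phi$. By \eqref{eq:exit},
\[
e^{-\vartheta_nz}\le H(-z)/H(0)\le e^{-\vartheta_n(z-\varepsilon_n)^+},\qquad z\ge0.
\]
By \eqref{eq:H'}, $H''(0+)=\int_0^\infty W''(z)\omega(-z)H(-z)\dd z$. Dominated convergence applies to the first two terms of \eqref{eq:Wn}. The last term concentrates on $(0,\varepsilon_n)$, because $|\theta_3|\varepsilon_n\to\infty$. Therefore
\[
\lim_{n\to\infty}\frac{H''(0+)}{H(0)}=\frac\phi3\Big(\frac4{\vartheta-2}-\frac1{\vartheta+1}\Big)-\phi_0=\vartheta+2-\phi_0.
\]

For $\omega_1$, take $\phi_0=\phi=10$. Then $\vartheta=4$ and the limit is $-4$. For $\omega_2$, take $\phi_0=10t$ and $\phi=10t^k$ with $t>1$, so that $\omega_1\preceq_k\omega_2$. Since $\vartheta>\sqrt\phi$, the limit exceeds $\sqrt{10}\,t^{k/2}-10t$. This is positive for large $t$, because $k>2$.

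Fix such a $t$, and then a large $n$. We have $H_1''(0+)<0<H_2''(0+)$, so $a^*(\omega_1)>0=a^*(\omega_2)$. The claim follows from Lemma~\ref{lem:B}.
\end{proof}

\begin{remark}
Two questions are not settled here. The process in Proposition~\ref{prop:sharp} has negative mean, and we do not know the best exponent among processes with positive mean; by Theorem~\ref{thm:down}(3), the pointwise order is insufficient for those too. For the lower barrier, we have shown that $\preceq_1$ is sufficient and that $\preceq_k$ is not when $k>2$. The range $1<k\le2$ remains open.
\end{remark}

\end{document}
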